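# When is the S-estimator the only solution of its M-equations? A sharp threshold for the biweight at Student and related distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** An S-estimator of multivariate location and covariance solves a system of M-equations. We study how many solutions this system has, for Tukey's biweight with limiting constraint level $b\le 1/2$ and $n$ observations from a $p$-variate normal scale mixture. Suppose that the logarithm of the mixing variable has a positive log-concave density, as it does for every Student distribution. Then there is a threshold $\gamma_c\in(0,0.44)$ with the following property. With probability tending to one, there is exactly one solution if $\limsup p/n<\gamma_c$, and there are exponentially many if $p/n\to\gamma\in(\gamma_c,1-b)$. We find the exact exponential growth rate of the number of well-separated solutions. At the normal distribution, with maximal breakdown point, uniqueness holds with probability tending to one whenever $\limsup p/n<1$. When the solution is unique, reweighting converges to the S-estimator from every starting value.

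*AMS subject classifications.* Primary 62F35, 62H12; secondary 60B20.

*Key words and phrases.* S-estimators, M-estimators, multiple roots, high dimension, phase transition.

## 1. Introduction and preliminaries

The monotone M-estimators of Maronna (1976) and Huber (1981) are defined by equations with a unique solution, but their breakdown point is at most $1/(p+1)$. The S-estimators of Rousseeuw and Yohai (1984) and Davies (1987) can have maximal breakdown point, but they are defined by a nonconvex minimization problem. Lopuhaä (1989) connected the two classes by showing that every S-estimate solves equations of M-type. He expected these equations to have other solutions too, and concluded that solving them is not enough to find the estimate. Standard algorithms accordingly use many starting values [Ruppert (1992); Salibián-Barrera and Yohai (2006)].

We determine when those other solutions exist, for the biweight and for samples from a class of elliptical models that contains all Student distributions. The answer depends on $p/n$. Below a threshold, the equations characterize the S-estimate with probability tending to one (Theorem 3.1). Above it they have exponentially many solutions (Theorem 4.1). In an explicit part of that range, the minimization problem has exponentially many strict local minima (Theorem 4.2). At the normal distribution, with maximal breakdown point, uniqueness persists for all limiting ratios below one (Corollary 5.1).

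Earlier uniqueness results are of three kinds. Kent and Tyler (1991) treat general data under a monotonicity condition that excludes bounded losses. Davies (1987) and Tatsuoka and Tyler (2000) allow bounded losses, but their results concern the global minimizer at the population level. Finally, uniform convergence transfers information on roots from the population to the sample. This works in fixed dimension [see Clarke (1983)], and for suitable losses when $n$ is much larger than the number of parameters [Mei, Bai and Montanari (2018)]. Near our threshold the number of parameters is of order $n^2$.

The closest work with $p$ proportional to $n$ is Couillet, Pascal and Silverstein (2015). They treat monotone M-estimators of scatter with known location. Our scalar equation (2.4) is the counterpart of their fixed-point relation, which is uniquely solvable under their assumptions. The threshold comes from the loss of this property. For other nonconvex empirical risks, Maillard, Ben Arous and Biroli (2020) compute the expected number of critical points, and predict the typical number by the replica method. Our rate is a typical one.

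Proofs are collected in the Appendix. They combine a Marchenko–Pastur law that is uniform over all weightings of the sample with a local inverse function argument in dimension of order $n$.

Throughout, $p=p(n)\ge2$ and
$$X_i=\mu+\tau_i^{1/2}\Sigma^{1/2}Z_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here $\Sigma$ is positive definite, the $Z_i$ are standard normal in $\mathbb R^p$, the $\tau_i$ are copies of a fixed positive random variable $\tau$, and all are independent. Our main condition is

**(L)** $\log\tau$ has a log-concave density that is positive on $\mathbb R$.

It holds for the Student distributions with any number of degrees of freedom, for the symmetric multivariate Laplace distribution, and for the symmetric generalized hyperbolic distributions. The normal distribution is the case $\tau=1$.

We abbreviate "with probability tending to one" by w.h.p. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\circ$ the entrywise product, and $\succeq$ the positive semidefinite order.

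## 2. Definitions

### 2.1. The S-estimator and its M-equations

Put
$$\rho(y)=1-(1-y)_+^3,\qquad \varphi(y)=y\rho'(y)=3y(1-y)_+^2 .$$
On $[0,\infty)$ we have $\varphi\le4/9$. The biweight loss at distance $d$ is a multiple of $\rho(d^2/c_0^2)$. For a fixed level $b_n$ below, $c_0$ only rescales the covariance estimate. We take $c_0^2=p$ and write
$$y_i=(X_i-\mathbf t)^T\mathbf C^{-1}(X_i-\mathbf t)/p .$$

**Definition 2.1.** An S-estimate minimizes $\det\mathbf C$ over $\mathbf t\in\mathbb R^p$ and positive definite $\mathbf C$, subject to
$$\frac1n\sum_{i=1}^n\rho(y_i)=b_n. \tag{2.1}$$
A *solution* is a pair $(\mathbf t,\mathbf C)$ that satisfies (2.1) and
$$\sum_i w_i(X_i-\mathbf t)=0,\qquad \mathbf C=\frac1p\sum_i w_i(X_i-\mathbf t)(X_i-\mathbf t)^T, \tag{2.2}$$
where $w_i=\lambda\rho'(y_i)$ and $\lambda=p/\sum_i\varphi(y_i)$. The number of solutions is denoted by $N_n$.

We always assume that
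$$b_n\to b\in(0,\tfrac12],\qquad \limsup p/n<1-b. \tag{2.3}$$
Taking a trace shows that (2.1)–(2.2) are the equations (2.6) of Lopuhaä (1989). He proved that, for data in general position and $n(1-b_n)\ge p+1$, an S-estimate exists and is a solution. Thus $N_n\ge1$ almost surely for large $n$.

### 2.2. Limit equations

For $\lambda>0$ define
$$m(y)=\frac1y-\lambda\rho'(y),\qquad h(y)=\lambda\varphi(y),\qquad \kappa(y)=6\lambda y^2(1-y)_+ .$$
Then $m=(1-h)/y$ and $m'=-(1-\kappa)/y^2$.

**Definition 2.2.** A *limit solution* consists of numbers $s,\lambda>0$ and a positive random variable $Y$, jointly distributed with $\tau$, such that
$$m(Y)=s/\tau\quad\text{a.s.} \tag{2.4}$$
and $\mathbb E\rho(Y)=b$. Its *ratio* is $\mathbb Eh(Y)$.

In the limit, $(\tau,Y)$ describes a typical pair $(\tau_i,y_i)$, and the ratio is $p/n$.

The maximum of $\kappa$ is $8\lambda/9$. If $\lambda\le9/8$, then $m$ decreases from $\infty$ to $0$, and (2.4) determines $Y$. If $\lambda>9/8$, then $m$ decreases, increases and decreases again, with turning points $y_-<2/3<y_+<1$. In that case (2.4) has three roots for an interval of values of $\tau$. It never has more than three, and at most one of them lies in $[1,\infty)$.

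A limit solution chooses among the roots with some probabilities $\pi(y\mid\tau)$, which we call its *kernel*. Its *entropy* is
$$-\mathbb E\sum_y\pi(y\mid\tau)\log\pi(y\mid\tau).$$

**Definition 2.3.** The threshold $\gamma_c$ is the infimum of the ratios of limit solutions with $\lambda\ge9/8$. The number $\Xi(\gamma)$ is the supremum of the entropies of limit solutions with ratio $\gamma$.

Both quantities are determined by $b$ and the law of $\tau$.

**Proposition 2.1.** *Under* (L), $0<\gamma_c<\min\{9b/8,\,0.44\}$. *For a fixed law of $\tau$, the threshold is bounded away from zero for $b\in[1/4,1/2]$.*

## 3. Uniqueness

**Theorem 3.1.** *Assume* (1.1), (2.3) *and one of the following:*

(i) (L) *holds and* $\limsup p/n<\gamma_c$;

(ii) $\tau=1$ *and* $\limsup p/n<1-\frac{729}{728}b$;

(iii) $p/n\to0$, *with no condition on* $\tau$.

*Then $P(N_n=1)\to1$. That is, w.h.p. the S-estimate is unique and is the only solution of its M-equations.*

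The theorem covers the whole parameter space, and the dimension may be bounded or grow at any rate allowed by the hypothesis.

The *reweighting algorithm* starts from any pair, rescaled to satisfy (2.1). Each step computes the mean and covariance with weights $\rho'(y_i)$, and then rescales the covariance to satisfy (2.1).

**Corollary 3.1.** *Under the conditions of Theorem 3.1, w.h.p. the reweighting algorithm converges to the S-estimate from every starting value.*

## 4. The number of solutions above the threshold

Measure the distance between two solutions by
$$\Delta(y,y')=\frac1n\sum_i|\rho(y_i)-\rho(y_i')| .$$
This distance is affine invariant. Let $N_n(\delta)\le N_n$ be the largest size of a family of solutions with mutual distances at least $\delta$.

**Theorem 4.1.** *Assume* (1.1), (2.3), (L) *and $p/n\to\gamma\in(0,1-b)$. Let $\varepsilon>0$.*

(i) *For every $\delta>0$, w.h.p.* $N_n(\delta)\le e^{n(\Xi(\gamma)+\varepsilon)}$.

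(ii) *For every sufficiently small $\delta>0$, w.h.p.* $N_n(\delta)\ge e^{n(\Xi(\gamma)-\varepsilon)}$.

(iii) $\Xi(\gamma)>0$ *if and only if* $\gamma>\gamma_c$.

Thus the number of solutions passes directly from one to exponentially many as $\gamma$ crosses $\gamma_c$. The count includes saddle points. The next result concerns local minima.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, suppose that $3b/2<\gamma<1-b$. Then, for some $c>0$, w.h.p. the minimization problem of Definition 2.1 has at least $e^{cn}$ strict local minima.*

**Remark 4.1.** The upper bound in Theorem 4.1 concerns separated solutions. We do not prove a matching upper bound for $N_n$ itself, nor do we decide uniqueness at $\gamma=\gamma_c$.

## 5. The threshold in relation to the breakdown point

For data in general position, the choice $b_n=(n-p)/2n$ gives the maximal breakdown point $\lfloor(n-p+1)/2\rfloor/n$ [Lopuhaä and Rousseeuw (1991)]. Substituting $b=(1-\gamma)/2$ in the preceding results, along subsequences where necessary, gives the following.

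**Corollary 5.1.** *Assume* (1.1) *and let $b_n=(n-p)/2n$.*

(i) *At the normal distribution, w.h.p. $N_n=1$ whenever $\limsup p/n<1$.*

(ii) *Under* (L)*, there is $\gamma_0>0$ such that w.h.p. $N_n=1$ whenever $\limsup p/n<\gamma_0$.*

(iii) *Under* (L)*, if $p/n\to\gamma<1$, then w.h.p. there are exponentially many solutions when $\gamma\ge9/25$, and exponentially many strict local minima when $\gamma>3/7$.*

Parts (i) and (ii) do not conflict with the low breakdown point of monotone M-estimators. Those estimators are unique at contaminated samples too, whereas Theorem 3.1 concerns samples from the model. Part (iii) shows that contamination is not needed to produce many local minima. They already occur in Student samples, whatever the number of degrees of freedom.

## APPENDIX

### A.1. The limit equations

Write $\omega=1/(1-\kappa)$. Inside expectations, $h$, $\kappa$ and $\omega$ are evaluated at $Y$. A limit solution with ratio $\gamma$ is called *regular* if

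1. $Y\ge1$ whenever $\tau$ exceeds some constant;
2. $\omega(Y)$ is bounded;
3. the following matrix is nonsingular:
$$\mathbf J=\begin{pmatrix}\mathbb E\,\omega(1-h)^2-(1-\gamma)&\mathbb E\,\omega h(1-h)\\ \mathbb E\,\omega h(1-h)&\mathbb E\,\omega h^2\end{pmatrix}.$$

Every root of (2.4) has $h<1$. Put $x=\log\tau$, $\sigma=\log s$ and $l=\log\lambda$. At a root with $\kappa\ne1$, differentiation gives
$$dY/Y=\omega\{(1-h)(dx-d\sigma)-h\,dl\}. \tag{A.1}$$

**Lemma A.1.** (i) *Under* (L)*, each $\lambda\le9/8$ has exactly one limit solution. For $\lambda<9/8$ it is regular, and its ratio is strictly increasing in $\lambda$.*

(ii) *If $\tau=1$ and $0<\gamma<1-\frac{729}{728}b$, there is exactly one limit solution with ratio $\gamma$. It is regular, and its equation* (2.4) *has only one root.*

*Proof.* (i) The root increases from $0$ to $\infty$ with $\tau/s$, so $\mathbb E\rho(Y)=b$ determines $s$. Let $\lambda<9/8$. Conditions 1 and 2 hold, and $h\le1/2$.

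Consider
$$\chi(y)=\varphi(y)+\rho(y)=1+(1-y)_+^2(4y-1),$$
and let $k(x)=\chi(Y)$. The function $\chi$ increases on $[0,1/4]$ and is at least $1$ afterwards. Since $\varphi<\rho$ on $(0,\infty)$, we have $\mathbb Ek<2b\le1$. Hence $k-\mathbb Ek$ changes sign exactly once, from negative to positive, at some $x_0$.

Let $g$ be the right derivative of the log-density of $\log\tau$. It is nonincreasing and not constant. Integration by parts gives
$$\mathbb Ek'=-\mathbb E\,(k-\mathbb Ek)(g-g(x_0))>0 .$$
By (A.1), $\lambda k'=\omega(1-h)(2h-\kappa)$. Since $(1-2h)^2\le(1-h)(1-2h)$,
$$(1,-1)\mathbf J(1,-1)^T=\mathbb E\{\omega(1-2h)^2-(1-h)\}\le-\lambda\,\mathbb Ek'<0 .$$
As $J_{22}>0$, it follows that $\det\mathbf J<0$.

Along the curve of limit solutions, (A.1) and $\mathbb E\rho(Y)=b$ give $J_{12}\,d\sigma+J_{22}\,dl=0$. Differentiating $1-\gamma=\mathbb E(sY/\tau)$ gives $d\gamma=J_{11}\,d\sigma+J_{12}\,dl$. Therefore $d\gamma/dl=-\det\mathbf J/J_{12}>0$.

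(ii) We have $Y=(1-h)/s$, so concavity of $\rho$ gives $b\ge(1-\gamma)\rho(1/s)$. Since $\rho(8/9)=728/729$, this forces $1/s<8/9$.

A root with $\kappa\ge1$ would satisfy $1>h\ge(1-y)/(2y)$. This gives $1/s=y/(1-h)\ge2y^2/(3y-1)\ge8/9$, a contradiction. Thus $m'<0$ at every root, and there is only one root.

Consequently $Y=\rho^{-1}(b)$, $\lambda=\gamma/\varphi(Y)$ and $s=(1-\gamma)/Y$. These values do define a limit solution, and $\det\mathbf J=-(1-\gamma)\omega\gamma^2\ne0$. □

*Proof of Proposition 2.1.* The limit solution with $\lambda=9/8$ has ratio $\frac98\mathbb E\varphi(Y)<9b/8$. Also, $\varphi=3(1-\rho)^{2/3}-3(1-\rho)$ is concave in $\rho$, and increasing for $\rho\le1/2$. By Jensen's inequality the ratio is at most $\frac{27}8(2^{-2/3}-\frac12)<0.44$.

Suppose there were limit solutions with $\lambda\ge9/8$, ratios tending to zero, and $b$ in a compact subset of $(0,1/2]$. Then $h(Y)$ and $\varphi(Y)$ would tend to zero in probability. Since $Y=(1-h)\tau/s$, the constraint would keep $s$ in a compact subset of $(0,\infty)$. Hence $\varphi(\tau/s)\to0$ in probability, which contradicts (L). □

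Let $\mathcal K(s,\lambda)$ be the set of pairs $(\mathbb Eh(Y),\mathbb E\rho(Y))$ obtained from all kernels on the roots of (2.4). It is compact and convex. Its support function at $(\alpha,\beta)$ is the expected maximum of $\alpha h+\beta\rho$ over the roots. Under (L), this is continuous in $(s,\lambda)$ by dominated convergence, because multiple roots occur for at most two values of $\tau$. So $\mathcal K$ is continuous in the Hausdorff metric.

**Lemma A.2.** *Assume* (L).

(i) *A limit solution with ratio $\gamma$ and positive entropy has $\lambda>9/8$ and $(\gamma,b)\in\operatorname{int}\mathcal K(s,\lambda)$. There are regular limit solutions with the same ratio and arbitrarily close entropy.*

(ii) *For $0<\gamma<1-b$, a limit solution with ratio $\gamma$ and positive entropy exists if and only if $\gamma>\gamma_c$.*

*Proof.* Positive entropy clearly requires $\lambda>9/8$. We first prove two facts for such $\lambda$.

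*Ties are rare.* Let $(\alpha,\beta)\ne0$. We claim that $\alpha h+\beta\rho$ takes the same value at two roots $y_1<y_2$ for only finitely many $\tau$.

If $y_2\ge1$, a tie means $3\alpha\lambda y_1=\beta(1-y_1)$, which determines $y_1$. Otherwise put $v=s/\tau$, and let $y_3$ be the third root of the cubic $vy+3\lambda y(1-y)^2=1$. The divided differences of $h$ and $\rho$ at $y_1,y_2$ are $-v$ and $y_3-v/(3\lambda)$. A tie therefore means
$$\beta y_3=\Big(\alpha+\frac\beta{3\lambda}\Big)v,\qquad v=\frac1{y_3}-3\lambda(1-y_3)^2 .$$
These equations have finitely many solutions.

*Five moments can be adjusted freely.* Choose a nondegenerate compact interval $B$ of values of $\tau$ for which there are three simple roots in $(0,1)$. Values with $s/\tau$ just below $m(y_+)$ will do. Consider bounded signed perturbations of the kernel on $B$ that sum to zero over the roots. We claim that they change the expectations of
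$$h,\quad\rho,\quad\omega(1-h)^2,\quad\omega h(1-h),\quad\omega h^2$$
by an arbitrary vector of $\mathbb R^5$.

Otherwise, some nontrivial combination $R=\alpha h+\beta\rho+P(h)/(1-\kappa)$, with $\deg P\le2$, agrees at the three roots throughout $B$. Regard the formulas valid on $(0,1)$ as rational functions. Averaging over the three roots shows that $R=\tilde R(m)$ for a rational function $\tilde R$.

The cubic $1-\kappa$ has three simple zeros, and they are critical points of $m$. So $\tilde R(m)$ cannot have a simple pole there, and $P(h)$ must vanish at all three. At these points $h=(1-y)/(2y)$ takes three different values, so $P=0$. Now $R$ is a polynomial, and $R(\infty)=R(0)$ because $m(\infty)=m(0)=\infty$. Hence $R$ is constant, which forces $\alpha=\beta=0$. This proves the claim. In particular, $\mathcal K(s,\lambda)$ has interior points.

(i) If $(\gamma,b)$ is a boundary point of $\mathcal K$, then $Y$ almost surely maximizes some nontrivial $\alpha h+\beta\rho$ over the roots. Since ties are rare, the entropy is zero.

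If it is an interior point, it is also represented by a kernel that dominates a positive multiple of the uniform kernel on the roots. Mix a small amount of this kernel into the given one. Next, select the largest root for very large $\tau$, and move the mass of roots very near $y_\pm$ to the remaining root. This secures conditions 1 and 2, and changes the kernel only on a set of arbitrarily small probability. Finally, use a small perturbation on $B$ to restore the two moments and make $\mathbf J$ nonsingular. The total change in entropy is arbitrarily small.

(ii) By the argument just given, positive entropy is possible exactly when $\gamma$ lies in the open set
$$U=\{\gamma:(\gamma,b)\in\operatorname{int}\mathcal K(s,\lambda)\text{ for some }s>0,\ \lambda>9/8\}.$$
Clearly $U\subset(\gamma_c,\infty)$. Suppose that $\gamma\in(\gamma_c,1-b)$ is not in $U$.

Let $b_-(s,\lambda)$ and $b_+(s,\lambda)$ be the values of $\mathbb E\rho(Y)$ for the smallest and the largest root. They are continuous and strictly decreasing in $s$. The equation $b_+=b$ has a unique solution $s_+(\lambda)$, which is continuous in $\lambda$. The open set
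$$\mathcal P=\{(s,\lambda):\lambda>9/8,\ b_-<b<b_+\}$$
is connected, since each of its sections in $s$ is an interval with right endpoint $s_+(\lambda)$.

For $(s,\lambda)\in\mathcal P$, the nonempty interval $\{\gamma':(\gamma',b)\in\operatorname{int}\mathcal K\}$ lies to the left or to the right of $\gamma$. Both alternatives are open conditions, so the same one holds throughout $\mathcal P$. Every other pair with $\lambda\ge9/8$ that carries a limit solution is a limit of points of $\mathcal P$, and carries only one. By continuity of $\mathcal K$, the ratios of all limit solutions with $\lambda\ge9/8$ lie weakly on one side of $\gamma$.

Some of these ratios are below $\gamma$, because $\gamma>\gamma_c$. Now take the largest root with $s=s_+(\lambda)$, and let $\lambda\to\infty$. For $\tau\ge s$ we have $\rho=1$ and $h=0$. For $\tau/s$ in a compact subset of $(0,1)$, the inequalities $Y\le\tau/s$ and $\lambda\varphi(Y)<1$ give $Y\to0$, and so $h=1-sY/\tau\to1$. Hence $s_+(\lambda)$ tends to the $(1-b)$-quantile of $\tau$, and the ratio tends to $1-b>\gamma$. This is a contradiction. □

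### A.2. Bounds that hold for all solutions

By affine equivariance we take $\mu=0$ and $\Sigma=\mathbf I$. Let $\mathbf Z$ have rows $Z_i^T$, and put $U_i=Z_i/\|Z_i\|$. The letters $c$ and $L$ denote positive constants that do not depend on $n$ and may change from line to line. We use the following standard facts.

**(F1)** An $N\times p$ standard normal matrix has norm at most $\sqrt N+\sqrt p+r$ with probability at least $1-2e^{-r^2/2}$. In particular, $\|\mathbf Z\|^2\le9n$ w.h.p. Also, $\|\sum_{i\le N}U_iU_i^T\|\le L(1+N/p)$ with probability at least $1-2e^{-c(N+p)}$ [Vershynin (2012), Corollary 5.35 and Theorem 5.39].

**(F2)** For $k=N-p+1\ge1$, the smallest singular value of that normal matrix is at most $r$ with probability at most $(er\sqrt N/k)^k$ [Halko, Martinsson and Tropp (2011), Proposition A.3].

**(F3)** A $1$-Lipschitz function of a standard normal vector deviates from its median by more than $r$ with probability at most $2e^{-r^2/2}$.

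**(F4)** Let $p/n\to\gamma>0$, and let the $a_i\ge0$ be bounded and nonrandom. For $\eta>0$, the difference $p^{-1}\operatorname{tr}(p^{-1}\sum a_iZ_iZ_i^T+\eta\mathbf I)^{-1}-1/s_\eta$ tends to zero in probability, where $s_\eta>0$ solves
$$\sum_i\frac{a_i}{s_\eta+a_i}+\frac{p\eta}{s_\eta}=p$$
[Marchenko and Pastur (1967); Silverstein and Bai (1995)].

Let $\mathcal W(K)$ be the set of $w\in[0,K]^n$ for which at least $p+n/K$ indices satisfy both $w_i\ge1/K$ and $1/K\le\tau_i\le K$.

**Lemma A.3.** *For each $K$, w.h.p., for all $w\in\mathcal W(K)$ and all $\mathbf t$,*
$$\frac1n\sum_iw_i(X_i-\mathbf t)(X_i-\mathbf t)^T\succeq c(\mathbf I+\mathbf t\mathbf t^T). \tag{A.2}$$
*There is a $K$ such that w.h.p. every solution satisfies $(\rho'(y_i))_i\in\mathcal W(K)$, $c\le\lambda n/p\le L$ and $\mathbf C\succeq c(\mathbf I+\mathbf t\mathbf t^T)$.*

*Proof.* Condition on the $\tau_i$. For $|E|\ge p+n/K$, project the columns of $\mathbf Z_E$ orthogonally to the vector $(\tau_i^{-1/2})_{i\in E}$. This shows that, simultaneously for all $\mathbf t$,
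$$\sum_{i\in E}(Z_i-\tau_i^{-1/2}\mathbf t)(Z_i-\tau_i^{-1/2}\mathbf t)^T$$
dominates one Wishart matrix with $|E|-1$ degrees of freedom. By (F2), for small $c$ its smallest eigenvalue exceeds $cn$ except with probability $4^{-n}$. A union bound over $E$ gives the lower bound $c\mathbf I$ in (A.2).

If $E$ is the index set in the definition of $\mathcal W(K)$, then for every vector $v$,
$$|E|(v^T\mathbf t)^2\le2\sum_{E}(v^T(X_i-\mathbf t))^2+18Kn\|v\|^2\le L\sum_E(v^T(X_i-\mathbf t))^2 .$$
This completes (A.2).

Choose $b'<1$ with $1-b/b'>\limsup p/n$. By (2.1), at least $n(1-b_n/b')$ indices have $\rho(y_i)<b'$. So $(\rho'(y_i))_i\in\mathcal W(K)$ for large $K$. Then (A.2) gives $\mathbf C\succeq c(\lambda n/p)(\mathbf I+\mathbf t\mathbf t^T)$, and therefore
$$y_i\le L\,\frac p{\lambda n}\,(1+\|X_i\|^2/p). \tag{A.3}$$
The empirical laws of $\|X_i\|^2/p$ are tight, so (2.1) bounds $\lambda n/p$ from above. The lower bound follows from $\varphi\le4/9$. □

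For $a\in[0,\infty)^n$ put
$$\mathbf M(a)=\frac1p\sum_ia_iZ_iZ_i^T,\qquad\mathbf G(a)=\frac1p\mathbf Z\mathbf M(a)^{-1}\mathbf Z^T,\qquad q_i(a)=G_{ii}(a).$$

Given weights $w$, we always set $a_i=w_i\tau_i$ and $W=\sum w_i$. Define $\mathbf t$ and $\mathbf C$ from $w$ by (2.2), and put
$$r_i=X_i-\mathbf t,\qquad D_i(w)=r_i^T\mathbf C^{-1}r_i/p .$$
Then $\mathbf M=\mathbf C+(W/p)\mathbf t\mathbf t^T$. The weighted regression of $1$ on the $X_i$ has coefficient $\beta=(W/p)\mathbf M^{-1}\mathbf t$ and residuals $e_i=1-\beta^TX_i$. They satisfy
$$\beta^T\mathbf M\beta\le W/p,\qquad S:=\sum_iw_ie_i^2=\frac W{1+(W/p)\mathbf t^T\mathbf C^{-1}\mathbf t}. \tag{A.4}$$
Invert the weighted moment matrix of the vectors $(X_i,1)$ by blocks, in the two possible orders. This gives
$$H_{ij}:=\frac{r_i^T\mathbf C^{-1}r_j}p+\frac1W=\sqrt{\tau_i\tau_j}\,G_{ij}+\frac{e_ie_j}S,\qquad d\mathbf H=-\mathbf H\operatorname{diag}(dw)\mathbf H. \tag{A.5}$$
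In particular, $D_i=H_{ii}-1/W$ and $\partial D_i/\partial w_j=-H_{ij}^2+W^{-2}$.

**Lemma A.4.** *Let $p/n\to\gamma\ge0$. Then w.h.p. all solutions with $\lambda\le9/8$ satisfy $\|\mathbf M\|\le L$. Hence $\|\mathbf C\|$ and $\|\mathbf t\|$ are bounded for these solutions. If $\gamma=0$, w.h.p. this covers all solutions.*

*Proof.* By (A.5) and Lemma A.3, $a_iq_i\le w_iH_{ii}\le\bar h:=4\lambda/9+L/n$. Also $q_i\ge\|Z_i\|^2/(p\|\mathbf M\|)$. Splitting the sum that defines $\mathbf M$ at $\tau_i=T$, we get
$$\|\mathbf M\|\le LT+\bar h\,\Big\|\sum_{\tau_i>T}U_iU_i^T\Big\|\,\|\mathbf M\| .$$
Given $\varepsilon>0$, choose $T$ with $P(\tau>T)<\varepsilon$. By (F1), the coefficient of $\|\mathbf M\|$ on the right is at most $\frac12(1+\sqrt{\varepsilon/\gamma})^2+o_P(1)$ if $\gamma>0$. If $\gamma=0$, it is at most $L\varepsilon+o_P(1)$, because $\bar h\le Lp/n$. For small $\varepsilon$ it is below $3/4$ in both cases. □

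### A.3. Proportional dimension

In this subsection $p/n\to\gamma\in(0,1-b)$.

Let $\mathcal A(K)$ be the set of $a\in[0,K]^n$ with at least $p+n/K$ entries of size at least $1/K$. The proof of Lemma A.3, with $\mathbf t=0$, shows that w.h.p. $c\mathbf I\preceq\mathbf M(a)\preceq L\mathbf I$ on $\mathcal A(K)$.

Define $s(a)$ by $\sum a_i/(s(a)+a_i)=p$. On $\mathcal A(K)$ it is bounded away from $0$ and $\infty$. Put
$$\bar q_i(a)=\frac1{s(a)+a_i},\qquad\Gamma_{ij}(a)=\bar q_i^2\delta_{ij}+\frac{s(a)\,\bar q_i^2\bar q_j^2}{\sum_ka_k\bar q_k^2}.$$
The next lemma uses concentration of spectral statistics at speed $n^2$, an idea due to Guionnet and Zeitouni (2000).

**Lemma A.5.** *Uniformly over $a\in\mathcal A(K)$ and $f\in[-1,1]^n$,*
$$\sum_i|q_i(a)-\bar q_i(a)|=o_P(n),\qquad f^T(\mathbf G\circ\mathbf G-\Gamma)f=o_P(n).$$

*Proof.* Let $\ell_\eta(a)=\log\det(\mathbf M(a)+\eta\mathbf I)$ and
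$$\bar\ell_\eta(a)=\min_{s>0}\Big\{\sum_i\log(1+a_i/s)+p\log s-p+p\eta/s\Big\}.$$
The minimizer is $s_\eta$, and $\partial_\eta\bar\ell_\eta=p/s_\eta$. Both functions are $p\log\eta+O(n/\eta)$ for large $\eta$. Integrating (F4) therefore gives $\ell_\eta(a)-\bar\ell_\eta(a)=o_P(n)$, for every nonrandom sequence $a\in\mathcal A(K)$ and every $\eta>0$. Hence the median of $\ell_\eta(a)$ is $\bar\ell_\eta(a)+o(n)$, uniformly in $a$.

As a function of $\mathbf Z$, the squared gradient of $\ell_\eta$ is at most
$$(4K/p)\operatorname{tr}\{\mathbf M(\mathbf M+\eta\mathbf I)^{-2}\}\le K/\eta .$$
By (F3), a deviation of size $\eta n$ has probability at most $2\exp(-\eta^3n^2/2K)$. This permits a union bound over an $\eta$-net of $\mathcal A(K)$ in the maximum norm, which has $e^{O(n)}$ points.

W.h.p., $\ell_0$ and $\bar\ell_0$ are $Ln$-Lipschitz in that norm, and are within $L\eta n$ of $\ell_\eta$ and $\bar\ell_\eta$. Letting $\eta\downarrow0$ gives $\sup_{\mathcal A(K)}|\ell_0-\bar\ell_0|=o_P(n)$ for every $K$.

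The gradients of $\ell_0$ and $\bar\ell_0$ are $q$ and $\bar q$. Their Hessians are $-\mathbf G\circ\mathbf G$ and $-\Gamma$. For $f\in[0,1]^n$, the function $\theta\mapsto(\ell_0-\bar\ell_0)(a+\theta f)$ is uniformly $o_P(n)$ on $[0,1]$, and its third derivative is $O(n)$. So its first two derivatives at zero are uniformly $o_P(n)$. Indicator vectors $f$ give the first assertion, and the parallelogram identity gives the second. □

**Lemma A.6.** *Every subsequence of sample sizes has a further subsequence along which the following holds almost surely. The pairs formed by $\lambda$ and the empirical law of $(\tau_i,y_i)$, taken over all solutions and all large $n$, are relatively compact. Each limit point as $n\to\infty$ comes from a limit solution with ratio $\gamma$.*

*Proof.* Pass to a subsequence on which the preceding estimates hold almost surely for all integers $K$, and on which the empirical law of the $\tau_i$ converges. Relative compactness follows from Lemma A.3 and (A.3).

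For a solution, let $\tilde a_i=a_i1\{\tau_i\le T\}$ with $T$ large. Then $\tilde a\in\mathcal A(K_T)$ for some $K_T$. The matrix $\mathbf M(\tilde a)^{-1}-\mathbf M(a)^{-1}$ is positive semidefinite. Its norm is bounded independently of $T$, and its rank is at most $n_T=\#\{i:\tau_i>T\}$. Hence
$$\sum_i|q_i(a)-q_i(\tilde a)|\le Ln_T .$$
Similarly $|s(a)-s(\tilde a)|\le Ln_T/n$. Apply Lemma A.5 and let $T\to\infty$ to obtain $\sum|q_i(a)-\bar q_i(a)|=o(n)$.

By (A.4) and Lemma A.3, $\|\beta\|\le L$ and $S\ge cn$. Hence $\sum_{\tau_i\le T}e_i^2/S=O(1)$ for each $T$. Now (A.5) shows that
$$y_i=\frac{\tau_i}{s(a)+\lambda\rho'(y_i)\tau_i}+o(1)$$
for all but $o(n)$ indices. In the limit this is (2.4). The two moment conditions follow from (2.1) and $\lambda\sum\varphi(y_i)=p$. □

Exact uniqueness requires control of every observation. We obtain it near weights that are independent of $\mathbf Z$. Fix $T$ and let $I=\{i:\tau_i\le T\}$. In the next lemma all weights vanish outside $I$, and derivatives are taken within $I$. Put $\bar D_i(w)=\tau_i\bar q_i(a)$.

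**Lemma A.7.** *Let $w^0\in\mathcal W(K)$ be independent of $\mathbf Z$, and let $\delta_n\to0$.*

(i) *Uniformly over $w\in\mathcal W(K)$ with $\|w-w^0\|^2\le\delta_nn$,*
$$\max_{i\le n}|q_i(a)-\bar q_i(a)|=o_P(1),\qquad\max_{i\in I}|D_i(w)-\bar D_i(w)|=o_P(1).$$

(ii) *Uniformly over $w\in\mathcal W(K)$,*
$$\|D'(w)-\bar D'(w^0)\|\le L\|w-w^0\|_\infty+o_P(1).$$

*Proof.* (i) Outside a set of at most $\delta_n^{1/2}n$ indices, $|a_j-a_j^0|\le T\delta_n^{1/4}$. Let $E$ consist of this set and the index $i$ under consideration. Replacing $a$ by $a^0$ outside $E$ changes $q_i$ by $o(1)$. After this replacement,
$$\mathbf G_{EE}=(\mathbf B_E^{-1}+\operatorname{diag}a_E)^{-1},\qquad\mathbf B_E=\frac1p\mathbf Z_E\mathbf M_{-E}^{-1}\mathbf Z_E^T,$$
where $\mathbf M_{-E}$ is $\mathbf M(a^0)$ with the terms in $E$ omitted.

Fix $E$ and a unit vector $v$, and condition on the rows outside $E$. When $\|\mathbf M_{-E}^{-1}\|\le L$, Bernstein's inequality for weighted chi-square variables bounds the probability of
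$$|v^T\mathbf B_Ev-p^{-1}\operatorname{tr}\mathbf M_{-E}^{-1}|>\varepsilon$$
by $2e^{-c\varepsilon^2n}$, for $0<\varepsilon<1$. There are $e^{o(n)}$ choices of $E$ and of $v$ in a $1/4$-net. By (F4) and a rank bound, $p^{-1}\operatorname{tr}\mathbf M_{-E}^{-1}=1/s(a^0)+o_P(1)$. Thus $\|\mathbf B_E-\mathbf I/s(a^0)\|=o_P(1)$ uniformly in $E$. Since $s(a)-s(a^0)\to0$, the first assertion follows.

For the second, by (A.5) it suffices to show that $\max_Ie_i^2=o_P(n)$. At $w^0$, the leave-one-out formula for residuals gives $|e_i^0|\le|1-\beta_{-i}^TX_i|$. Here $\beta_{-i}$ is independent of $Z_i$, and w.h.p. all $\beta_{-i}$ are bounded. Hence $\sum_I(e_i^0)^4=O_P(n)$. Moreover,
$$\beta(w)-\beta(w^0)=\frac1p\mathbf M(a)^{-1}\sum_j(w_j-w_j^0)e_j^0X_j .$$
By the Cauchy–Schwarz inequality, this vector has norm $O_P(\delta_n^{1/4})$. Since $\max_I\|X_i\|=O(\sqrt n)$, the claim follows.

(ii) First take $w=w^0$, and let $\mathbf R=\mathbf G\circ\mathbf G-\Gamma$. Its diagonal is uniformly $o_P(1)$ by (i). For $i\ne j$ we have $|G_{ij}|\le|Z_i^T\mathbf M_{-i}^{-1}Z_j|/p$. Given the other rows, the right side is the absolute value of a normal variable, whose variance is w.h.p. $O(1/n)$. Hence $\sum_{i\ne j}R_{ij}^4=O_P(n^{-2})$.

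For a unit vector $f$, the set $E=\{i:|f_i|>A/\sqrt n\}$ has at most $n/A^2$ elements. By the Cauchy–Schwarz inequality, the off-diagonal entries of $\mathbf R$ in the rows and columns of $E$ have Frobenius norm $O_P(A^{-1/2})$. The remaining coordinates of $f$ contribute $o_P(1)$ to $f^T\mathbf Rf$, by Lemma A.5. Letting $A\to\infty$ gives $\|\mathbf R\|=o_P(1)$.

Now $\partial\bar D_i/\partial w_j=-\tau_i\tau_j\Gamma_{ij}$. By (A.5), the terms of $D'$ that involve the $e_i$ or $W$ have norm $O((1+\max_Ie_i^2)/n)$. This proves (ii) at $w^0$.

Finally, $\mathbf H_{II}$ has bounded norm along the segment from $w^0$ to $w$. By (A.5), it changes by at most $L\|w-w^0\|_\infty$. Apply the inequality $\|\mathbf A\circ\mathbf B\|\le\|\mathbf A\|\|\mathbf B\|$. □

**Lemma A.8.** *Let $(s,\lambda_0,Y)$ be a regular limit solution with ratio $\gamma$. Let $(\tau_i,y_i^0)$ be independent copies of $(\tau,Y)$, independent of $\mathbf Z$. For every large $T$ and every sufficiently small $\eta>0$, w.h.p. there is exactly one solution with*
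$$|\lambda-\lambda_0|\le\eta,\qquad\max_{i\in I}|y_i-y_i^0|\le\eta,\qquad y_i\ge1\ \ (i\notin I). \tag{A.6}$$

*Proof.* Take $T>4s$ so large that $Y\ge1$ for $\tau>T$. For $u=((y_i)_{i\in I},\lambda)$ we use the maximum norm and the norm given by $|u|_2^2=n^{-1}\sum_Iy_i^2+\lambda^2$. Put $u^0=(y^0_I,\lambda_0)$. Let $w_i=\lambda\rho'(y_i)$ on $I$ and $w_i=0$ elsewhere, and define
$$F_i(u)=y_i-D_i(w)\quad(i\in I),\qquad F_0(u)=\frac1n\Big(\sum_I\rho(y_i)+n-|I|\Big)-b_n .$$
Define $\bar F$ in the same way, with $\bar D$ in place of $D$.

Since $\mathbb Eh=\gamma$ and $h<1$, we have $P(h>0)>\gamma$. Thus w.h.p. $w\in\mathcal W(K)$ on a small cube around $u^0$. By the law of large numbers, $s(a^0)\to s$ and $\|\bar F(u^0)\|_\infty\to0$.

Let $\Lambda=\bar F'(u^0)$. Write $dl=d\lambda/\lambda$, and let $d\sigma$ be the induced change in $\log s(a)$. Up to uniformly $o_P(1)$ errors in the coefficients,
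$$d\bar F_i=(1-\kappa_i)\,dy_i+y_i^0\{(1-h_i)\,d\sigma+h_i\,dl\}.$$
Solve these equations for the $dy_i$. Substitute the result in the linearization of $\sum a_i/(s(a)+a_i)=p$ and in $d\bar F_0$. This leaves two equations for $(d\sigma,dl)$. Up to nonzero row factors their matrix converges to $\mathbf J$, and their right sides are $O(|d\bar F|_2)$. So $\Lambda^{-1}$ is bounded in both norms.

Put $\Phi(u)=u-\Lambda^{-1}F(u)$. Since $\rho''$ is Lipschitz, Lemma A.7(ii) shows that, for small $\eta$, w.h.p. $\Phi$ has Lipschitz constant at most $1/2$ in $|\cdot|_2$ on the cube $\|u-u^0\|_\infty\le\eta$. Hence $F$ has at most one zero in the cube. Every solution satisfying (A.6) gives such a zero and is determined by it.

By Lemma A.7(i), $|F(u^0)|_2=o_P(\delta_n)$ for some $\delta_n\to0$. Consider the set
$$\Omega=\{u:\|u-u^0\|_\infty\le\eta,\ |u-u^0|_2\le\delta_n\}.$$
On $\Omega$, the contraction property gives $|\Phi(u)-u^0|_2\le\delta_n$ w.h.p. Lemma A.7(i) and Taylor's formula for $\bar F$ give
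$$\|\Phi(u)-u^0\|_\infty\le L\|F(u)-\Lambda(u-u^0)\|_\infty\le L\eta^2+o_P(1).$$
For small $\eta$, therefore, w.h.p. $\Phi$ maps $\Omega$ into itself and has a fixed point.

At this fixed point, for $i\notin I$, (A.5) and Lemma A.7(i) give $D_i\ge Tq_i-1/W>1$. So the zero weights outside $I$ are the correct ones, and the fixed point defines a solution. □

### A.4. Proofs of the theorems

*Proof of Theorem 3.1.* By passing to subsequences, it suffices to treat three cases.

*Case 1: $p/n\to\gamma>0$.* Under (i), every limit solution with ratio $\gamma$ has $\lambda<9/8$. Under either (i) or (ii), Lemmas A.1 and A.6 show that there is exactly one limit solution $(s,\lambda_0,Y)$ with this ratio. It is regular, and $Y=Y(\tau)$ is the only root of (2.4).

Put $y_i^0=Y(\tau_i)$. By Lemma A.6, uniformly over all solutions,
$$\lambda-\lambda_0=o_P(1),\qquad\|w-w^0\|^2=o_P(n).$$
There is a $T$ such that w.h.p. every solution has $y_i\ge1$ whenever $\tau_i>T$. Under (ii) this is trivial. Under (i) it follows from Lemma A.4, since w.h.p. $\min_i\|Z_i\|^2\ge p/2$.

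Lemma A.7(i) now gives
$$\max_{i\in I}|sy_i-\tau_i(1-\lambda_0\varphi(y_i))|=o_P(1),$$
uniformly over solutions. For each $\tau$ in the closure of the support within $[0,T]$, the equation $sy=\tau(1-\lambda_0\varphi(y))$ has only one nonnegative root. Compactness gives $\max_I|y_i-y_i^0|=o_P(1)$. So w.h.p. all solutions satisfy (A.6), and Lemma A.8 gives $N_n=1$.

*Case 2: $p\to\infty$ and $p/n\to0$.* Let $z_i=\|X_i\|^2/p$. By Lemma A.4 there is a $T$ such that w.h.p. the weights of every solution vanish outside $I'=\{i:z_i\le T\}$. Vectors below are indexed by $I'$, and symmetric matrices carry the Frobenius norm.

Define linear maps by
$$\mathcal Xf=\frac1p\sum f_iX_iX_i^T=\frac{f^Tz}p\,\mathbf I+\mathcal X_0f .$$
The Gram matrix of $\mathcal X_0$ has entries $z_iz_jK_{ij}$, where $K_{ij}=(U_i^TU_j)^2-1/p$. As a kernel on the sphere, $K$ has $d=(p+2)(p-1)/2$ nonzero eigenvalues, each equal to $(1-1/p)/d$. Also $\mathbb EK_{12}^4=O(p^{-4})$. So the fourth power of the off-diagonal part of $(K_{ij})_{i,j\le n}$ has expected trace $O(n^4p^{-6}+n^3p^{-4})$. It follows that
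$$\|\mathcal X_0\|^2=o_P(n/p),\qquad\|\mathcal X\|^2=O_P(n/p).$$

Let $w$ and $w'$ be the weights of two solutions, with distances $y$ and $y'$. On the segment between them, Lemmas A.3 and A.4 give $\|\mathbf C^{-1}\|+\|\mathbf t\|\le L$ and $W\ge cp$. By (F1), $\|\sum_{I'}X_iX_i^T\|\le Ln$. Replacing $X_i$ by $r_i$ in $\mathcal X$ therefore changes it by an operator of norm $O(\sqrt n/p)$. From (A.5), with errors $o_P(n/p)\|f\|$,
$$D'f\approx-\mathcal X^*(\mathbf C^{-1}(\mathcal Xf)\mathbf C^{-1})\approx-\frac{f^Tz}p\,\mathcal X^*(\mathbf C^{-2})\approx-\frac{(f^Tz)\operatorname{tr}\mathbf C^{-2}}{p^2}\,z .$$
These estimates are uniform over the segment and over pairs of solutions.

Since $\lambda=p/\sum\varphi(y_i)$ is of order $p/n$, we have $\|w-w'\|\le L(p/n)\|y-y'\|$. Integrating along the segment gives
$$y-y'=\alpha z+\xi,\qquad\alpha\in\mathbb R,\quad\|\xi\|=o_P(1)\|y-y'\| .$$

By (2.1), $\sum g_i(y_i-y_i')=0$, where $g_i\in[0,3]$ is the divided difference of $\rho$ at $y_i$ and $y_i'$. Lemma A.3 and (A.3) show that $g_i$ and $z_i$ are both bounded below for at least $cn$ indices. Thus $|\alpha|\le L\|\xi\|/\sqrt n$, and so $\|y-y'\|\le L\|\xi\|$. W.h.p. this forces $y=y'$ on $I'$. Then $w=w'$, and the two solutions coincide.

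*Case 3: $p$ is fixed.* By Lemmas A.3 and A.4, w.h.p. all solutions lie in a fixed compact set. On that set, the estimating function (2.8) of Lopuhaä (1989) and its derivative satisfy the uniform law of large numbers. It therefore suffices to show that the population equations have a single root, with nonsingular derivative.

The density is $f(\|x\|)$ with $f'<0$, and we use standard reflection arguments. The inner product of the location equation with $\mathbf t$ is
$$\frac12\int\rho'(v^T\mathbf C^{-1}v/p)\,(v^T\mathbf t)\,\{f(\|\mathbf t+v\|)-f(\|\mathbf t-v\|)\}\,dv,$$
which is negative unless $\mathbf t=0$. Next diagonalize $\mathbf C$. If $C_{11}>C_{22}$, interchanging $v_1$ and $v_2$ shows that
$$\int\rho'(\|v\|^2/p)(v_1^2-v_2^2)f(\|\mathbf C^{1/2}v\|)\,dv<0 .$$
This contradicts the covariance equation. So $\mathbf C$ is a multiple of $\mathbf I$, and the constraint determines the multiple.

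Rescale so that this root is $(0,\mathbf I)$. By the proof of Corollary 5.1 in Lopuhaä (1989), the derivative is nonsingular if his constants $\beta$, $\gamma_1$ and $\gamma_3$ are positive. Let $\psi$ be the biweight score. Then $\gamma_3=\mathbb E\,\psi(\|X\|)\|X\|>0$. Integration by parts shows that $\beta$ and $\gamma_1$ are positive multiples of $-\int\psi(r)r^{p-1}f'(r)\,dr$ and $-\int\psi(r)r^{p+1}f'(r)\,dr$. Both are positive. □

*Proof of Corollary 3.1.* We use the known descent argument; compare Salibián-Barrera and Yohai (2006). At least $p+1$ observations have positive weight. The weighted mean and the suitably scaled weighted covariance are the unique minimizer of $\sum\rho'(y_i)\tilde y_i$ among pairs with the current determinant, where $\tilde y_i$ denotes the new distances. By concavity, this pair strictly decreases $\sum\rho(y_i)$ unless the current pair is a solution. Restoring (2.1) then strictly decreases the determinant.

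Each iterate defines an ellipsoid of bounded volume that contains $p+1$ affinely independent observations. So the iterates stay in a compact set. The iteration map is continuous, and hence every limit point is a solution. Now apply Theorem 3.1. □

*Proof of Theorem 4.1.* Limit solutions with ratio $\gamma$ exist by Lemma A.6. Part (iii) is then Lemma A.2(ii).

(i) Work along a subsequence given by Lemma A.6. Suppose that, for infinitely many $n$, there are more than $e^{n(\Xi+\varepsilon)}$ solutions that are $\delta$-separated. By relative compactness, the pigeonhole principle and a diagonal argument, we can retain $e^{n(\Xi+\varepsilon/2)}$ of them, along a further subsequence, whose empirical laws converge uniformly to that of one limit solution.

Partition $[0,1]$ into finitely many intervals of length less than $\delta$ that are continuity sets for $\rho(Y)$. Separated solutions give different sequences of interval labels. The conditional entropy of the label of $\rho(Y)$, given $\tau$, is at most $\Xi$. By martingale convergence, it is at most $\Xi+\varepsilon/4$ given the cell of $\tau$ in a sufficiently fine finite interval partition. The multinomial bound, applied within each cell, allows at most $e^{n(\Xi+\varepsilon/4+o(1))}$ label sequences. This is a contradiction.

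(ii) If $\Xi=0$ there is nothing to prove. Otherwise, Lemma A.2 gives a regular limit solution with ratio $\gamma$ and entropy greater than $\Xi-\varepsilon/4$. Given the $\tau_i$ and $\mathbf Z$, draw a pattern $y^0$ of roots independently from its kernel.

Call a pattern *good* if its conditional probability is at most $e^{-n(\Xi-\varepsilon/2)}$ and it is within $\Delta$-distance $\delta$ of a solution. By the law of large numbers and Lemma A.8, the pattern is good w.h.p. Hence w.h.p. the good patterns have conditional probability at least $1/2$, so there are at least $\frac12e^{n(\Xi-\varepsilon/2)}$ of them.

Each good pattern is within $2\delta$ of a member of a maximal $\delta$-separated family of solutions. Distinct roots have distinct values of $\rho$. So for any $\varepsilon'>0$ there is $\theta>0$ such that w.h.p. at most $\varepsilon'n$ observations have two roots whose $\rho$-values are within $\theta$. Two patterns near the same member of the family therefore differ in at most $(\varepsilon'+4\delta/\theta)n$ places.

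Choose $\varepsilon'$ small and then $\delta$ small. Each member then accounts for at most $e^{n\varepsilon/4}$ patterns, and (ii) follows. □

*Proof of Theorem 4.2.* For $\lambda>3/2$ we have $m(1/3)=3-4\lambda/3<1$. Put
$$\theta=\tfrac12\big(1+\max\{m(1/3),\tfrac12\}\big),\qquad\theta'=\tfrac12(1+\theta).$$
If $s/\tau\ge\theta$, then (2.4) has a root in $(0,1/3)$. It is the only one there, since $\kappa=2yh/(1-y)<h<1$ at any such root.

Define a kernel as follows. Select this root when $s/\tau>\theta'$, select the root $\tau/s$ when $s/\tau<\theta$, and select each with probability $1/2$ in between. Then, for some $y_*<1/3$, either $Y\le y_*$ or $Y\ge1/\theta'>1$.

The value $\mathbb E\rho(Y)$ is continuous in $(s,\lambda)$ and decreases strictly from $1$ to $0$ in $s$. We thus obtain a limit solution for each $\lambda>3/2$, whose ratio is continuous in $\lambda$ and less than $\lambda b$. As $\lambda\to\infty$, the small root has $\rho\to0$ and $h\to1$, so the ratio tends to $1-b$. Every $\gamma\in(3b/2,1-b)$ is therefore attained.

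This limit solution has positive entropy. It is regular, because $\kappa\le2y_*/(1-y_*)<1$ and
$$J_{11}=\mathbb E(1-h)\{\omega(1-h)-1\}<0<J_{22}.$$
Lemma A.8 and the counting argument for Theorem 4.1(ii) give, w.h.p., at least $e^{cn}$ solutions with no $y_i$ in $(y_*+\eta,1)$, where $y_*+\eta<1/3$.

It remains to show that each is a strict local minimum. Transform the data so that the solution is $(0,\mathbf I)$, with observations $r_i$. Use the coordinates $\mathbf t=v$ and $\mathbf C^{-1}=e^{\mathbf A}$, with $\mathbf A$ symmetric. By (2.2), the Lagrangian $\log\det\mathbf C+\lambda\sum\rho(y_i)$ is stationary, and its Hessian form is
$$\operatorname{tr}\mathbf A^2+\frac{2W}p\|v\|^2-\sum_ik_i\Big(\frac{r_i^T\mathbf Ar_i-2v^Tr_i}p\Big)^2,\qquad k_i=-\lambda\rho''(y_i).$$
Here $W\ge p$, $k_i\le3w_i$, and $k_iy_i\le\vartheta w_i$ for a constant $\vartheta<1$. The Cauchy–Schwarz inequality and (2.2) give
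$$\sum_ik_i(r_i^T\mathbf Ar_i/p)^2\le\vartheta\operatorname{tr}\mathbf A^2,\qquad\sum_ik_i(2v^Tr_i/p)^2\le12\|v\|^2/p .$$
So the Hessian is positive definite for large $p$. The solution is a strict local minimum of the Lagrangian, and hence of $\det\mathbf C$ under (2.1). □
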